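# Fairness in Ranking When the Reader Learns More

Claude

*Autonomous unpublished manuscript*

## Abstract

Singh, Kempe and Joachims call a random ranking $\phi$-fair if every agent reaches the top $r$ positions with at least $\phi$ times the posterior probability of belonging there by merit. Rankings, however, are shown to people who go on to learn more: an employer interviews the first few applicants and reorders them. We ask whether a ranking can be chosen so that the *outcome* of this process is fair. A perfectly fair ranking followed by a perfectly meritocratic reader can be arbitrarily unfair.

We show that for any fixed position weights, the distortion can be cancelled exactly. This holds for every posterior and every known reader who never reverses a correctly displayed pair. For readers who sort the first $k$ agents, a single policy is exact for all $k$ at once, and it can be approximated multiplicatively from posterior samples alone.

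Fairness at all cutoffs $r$ simultaneously cannot be preserved in full. If the reader sorts up to $K$ agents, the best possible guarantee is $\phi=1/(\log_2K+O(1))$. Our policy attains this without knowing the reader's depth, and the matching impossibility holds even for a known depth and independent merits.

## 1 Introduction

A principal who ranks agents rarely knows their merits. Singh, Kempe and Joachims (2021) proposed that each agent's chance of a good position should then track the posterior probability that the agent deserves it. Thompson sampling meets this standard exactly: it draws merits from the posterior and sorts by them.

This guarantee concerns the displayed list, and in the motivating applications the list is an intermediate step. (1) A job portal ranks applicants, and an employer interviews the first ten before deciding the order of offers. (2) A store ranks products, and a customer inspects them one by one until she is satisfied. In both cases the reader resolves part of the uncertainty, and the display determines which part.

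This creates a problem for long shots. Suppose that an applicant is the best with probability $1\%$ and weak otherwise. A fair portal shortlists her $1\%$ of the time, and a fair employer then hires her in $1\%$ of those cases. The same uncertainty has been held against her twice. We therefore ask:

> *Can a principal who knows only the posterior rank the agents so that the outcome is fair after a better-informed reader has acted on the ranking?*

### 1.1 Our Contributions

Section 3 defines fairness after reading in two strengths. One protects each agent's expected exposure under given position weights. The other is the full requirement of Singh et al., which protects all cutoffs at once. We determine the best worst-case fairness factor for both, with $n$ agents and four kinds of reader.

| The reader | Given weights | All cutoffs |
|---|---|---|
| sorts a prefix of fixed but unknown length $\le K$ | $1$ | $1/(\log_2K+O(1))$ |
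| sorts a prefix of length $\le K$, chosen by a known adaptive rule | $1$ | $1/(\log_2K+O(1))$ |
| follows any known rule that never reverses a correct pair | $1$ | $\Theta(1/n)$ |
| sorts a prefix of length $\le K$, chosen by an unknown adaptive rule | $1/K$ | $\Theta(1/K)$ |

The main policies appear in Section 4. The central one fills the ranking from the bottom. It draws each agent from the stationary distribution of a Markov chain that records who gains when another agent is removed. This makes every agent's exposure a martingale in the reading depth.

Section 5 proves the impossibility results and treats the last row. Its main result shows that the logarithm is necessary, with base 2 and up to an additive constant.

## 2 Related Work

The framework of Singh et al. (2021) was extended to matching by Devic et al. (2023), and Shen et al. (2023) study a similar requirement for assignment with uncertain priorities. Devic et al. (2024) prove that Thompson sampling rankings are stable and inherit multigroup guarantees from the predictor that feeds them. Theirs is a composition result for the stage before the ranking, and ours concerns the stage after it. Our weaker notion is a form of expected-exposure fairness (Singh and Joachims, 2018; Diaz et al., 2020).

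It is known that fair stages need not form a fair pipeline (Bower et al., 2017; Dwork and Ilvento, 2019). The closest work is that of Dwork, Ilvento and Jagadeesan (2020). They show that individually fair cohort selection followed by fair scoring within the cohort can be arbitrarily unfair, and they design robust selection mechanisms. Example 1 below is the Bayesian counterpart of their observation. Their requirement is a Lipschitz condition in a similarity metric, which does not prescribe any agent's share. Emelianov et al. (2019) and Wang and Joachims (2023) study multistage selection under group constraints. To our knowledge, no earlier work gives an agent-by-agent guarantee relative to the full-information outcome for arbitrary posteriors.

Several of our tools have precedents. Lemma 4.1 is an ordinal relative of the observation that displaying expensive products first can maximize revenue in consumer search (e.g., Greminger, 2022). We use it in a separation argument in the style of Border (1991). Proposition 4.1 is an application of Blackwell (1956) approachability, and ranking by accumulated deficit also underlies the controller of Morik et al. (2020). Cancelling flows with a stationary distribution is familiar from Hart and Schmeidler (1989). Sampling by successive elimination appears in Tillé (1996), where the targets are inclusion probabilities. Ours are the outcomes of a competition among the agents who remain.

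## 3 Ranking for an Informed Reader

### 3.1 Rankings, Merit, and Exposure

Let $\mathcal X$ be a set of $n$ agents. For a ranking $\sigma$, write $\sigma(k)$ for the agent in position $k$ and $\mathrm{pos}_\sigma(x)$ for the position of $x$. The merits $(v_x)$ are distinct and drawn from a posterior $\Gamma$, which may be arbitrarily correlated. Let $\tau$ be the ranking by decreasing merit, and let $\mathrm{rank}_S(x)$ be the merit rank of $x$ within a set $S\ni x$.

A *policy* is a distribution from which the displayed ranking $\sigma$ is drawn, independently of the realized merits. We write $S_k=\{\sigma(1),\dots,\sigma(k)\}$. Thompson sampling displays an independent copy of $\tau$.

*Position weights* are numbers $1=w_1\ge\dots\ge w_n\ge0$. The exposure vector $w(\sigma)$ has entries $w_{\mathrm{pos}_\sigma(x)}$, and the *deserved exposure* is $d=\mathbb E[w(\tau)]$.

### 3.2 Readers and Fairness after Reading

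A *reader* is a possibly randomized rule that maps $(\sigma,\tau)$ to a final ranking $\rho$. Rules that use the numerical merits are included, by conditioning on $\tau$.

**Definition 3.1 (Readers).** A reader is *sound* if $x$ precedes $y$ in $\rho$ whenever $x$ precedes $y$ in both $\sigma$ and $\tau$. For $K\le n$, a *$K$-prefix reader* chooses a depth $k\in\{1,\dots,K\}$ as any randomized function of $(\sigma,\tau)$, sorts $S_k$ by merit, and leaves the rest in place. The *depth-$k$ reader* always chooses $k$.

Prefix readers are sound, and they cover every rule for stopping a top-down search. Other sound readers include one who sorts each page separately, one who corrects some adjacent pairs, and one who sorts by merit plus a bonus for being displayed early.

**Definition 3.2 (Fairness after Reading).** A policy is *$\phi$-fair for a reader* if

$$\mathbb P[\mathrm{pos}_\rho(x)\le r]\ \ge\ \phi\cdot\mathbb P[\mathrm{pos}_\tau(x)\le r]\qquad\text{for all }x,r.$$

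It is *$(\phi,w)$-fair* if $\mathbb E[w(\rho)]\ge\phi d$ coordinatewise, and *$w$-exact* if $\mathbb E[w(\rho)]=d$.

The depth-1 reader changes nothing, so for her we recover the definition of Singh et al. Every weight vector is a convex combination of the vectors $(1,\dots,1,0,\dots,0)$. Hence a policy is $\phi$-fair exactly when it is $(\phi,w)$-fair for all $w$.

**Example 1.** Agents $\mathsf a$ and $\mathsf b$ have merits $2$ and $1$. Agent $\mathsf c$ has merit $3$ with probability $p$, and $0$ otherwise. Every policy that is 1-fair as displayed has $S_2=\{\mathsf a,\mathsf c\}$ with probability $p$ and $S_2=\{\mathsf a,\mathsf b\}$ otherwise. The depth-2 reader then ranks $\mathsf c$ first with probability $p^2$. So every such policy is at most $p$-fair after reading.

Suppose instead that the principal displays $\langle\mathsf c,\mathsf a,\mathsf b\rangle$ with probability $p$ and $\langle\mathsf a,\mathsf c,\mathsf b\rangle$ otherwise. Then first place is allocated correctly at every depth. However, at depths 1 and 2, agent $\mathsf b$ has lost her claim to second place.

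### 3.3 Discussion

Assuming that the depth-$k$ reader learns the merits exactly is only a convenience. Suppose that she sees an arbitrary signal and then orders $S_k$ by a policy that is $\psi$-fair for her updated posterior. Averaging over the signal, each $x\in S_k$ reaches the top $r\le k$ with probability at least $\psi\,\mathbb P[\mathrm{rank}_{S_k}(x)\le r]$, given $\sigma$. For $\psi=1$ equality holds, because both sides sum to $r$ over $S_k$.

Our guarantees for fixed depths therefore apply to every $\psi$-fair second stage, with an extra factor $\psi$. The corresponding impossibility results apply to every 1-fair second stage, however much or little it learns.

## 4 Policies That Are Fair after Reading

### 4.1 Exact Exposure for Any Sound Reader

Relative to the merit ranking, a sound reader can only favor agents who were displayed early.

**Lemma 4.1.** *Let $c\in\mathbb R^{\mathcal X}$ be non-increasing along $\sigma$. Every outcome $\rho$ of a sound reader satisfies $\langle c,w(\rho)\rangle\ge\langle c,w(\tau)\rangle$.*

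*Proof.* Fix $r$, and let $A$ and $M$ be the sets of the first $r$ agents in $\rho$ and $\tau$. Take $x\in M\setminus A$ and $y\in A\setminus M$. Then $x$ precedes $y$ in $\tau$ but not in $\rho$. By soundness $y$ precedes $x$ in $\sigma$, so $c_y\ge c_x$. The two set differences have the same size, so $\sum_{y\in A}c_y\ge\sum_{x\in M}c_x$. Multiply by $w_r-w_{r+1}\ge0$, with $w_{n+1}=0$, and sum over $r$. ∎

**Theorem 4.1.** *For every posterior, every $w$ and every sound reader, there is a $w$-exact policy supported on at most $n$ rankings.*

*Proof.* Let $e(\sigma)=\mathbb E[w(\rho)\mid\sigma]$. If $d$ were outside the convex hull of these vectors, some $c$ would satisfy $\langle c,e(\sigma)\rangle<\langle c,d\rangle$ for all $\sigma$. Sorting by non-increasing $c$ and taking expectations in Lemma 4.1 contradicts this. The vectors $e(\sigma)$ all have the same coordinate sum, so Carathéodory's theorem gives the bound on the support. ∎

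A principal who ranks repeatedly and observes the outcomes needs no model of the reader.

**Proposition 4.1.** *In each round $t$, let $\tau_t$ be drawn afresh from the posterior, and let $\rho_t$ be produced by an arbitrary sound reader. Put $D_t=\sum_{s\le t}(d-w(\rho_s))$. If round $t$ displays the agents by non-increasing $D_{t-1}$, then $\mathbb E\|D_T/T\|_2^2\le2\|w\|_2^2/T$.*

*Proof.* By Lemma 4.1, $\langle D_{t-1},d-w(\rho_t)\rangle\le\langle D_{t-1},d-w(\tau_t)\rangle$, and the right side has mean zero. The vectors $d$ and $w(\rho_t)$ are nonnegative and have norm at most $\|w\|_2$, so $\|d-w(\rho_t)\|_2^2\le2\|w\|_2^2$. Thus $\mathbb E\|D_t\|_2^2\le\mathbb E\|D_{t-1}\|_2^2+2\|w\|_2^2$. ∎

### 4.2 One Policy for Every Depth

The policy of Theorem 4.1 depends on the reader, and it satisfies $n$ equations. We now satisfy all $n^2$ equations for the $n$ fixed depths with a single policy.

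Fix $S\subseteq\mathcal X$ of size $s$. For $x\in S$, let $u_x(S)=\mathbb E[w_{\mathrm{rank}_S(x)}]$. Define a matrix $G^S$ indexed by $S$ by

$$G^S_{x,y}=u_y(S\setminus\{x\})-u_y(S)\quad(y\ne x),\qquad G^S_{x,x}=w_s-u_x(S).$$

Row $x$ is the change in exposure when $x$ is fixed in position $s$ and only the others are sorted. The off-diagonal entries are nonnegative, and the diagonal entries lie in $[-1,0]$. Each row sums to zero, since the total exposure is $w_1+\dots+w_s$ both before and after the change. Hence $I+G^S$ is a stochastic matrix, and there is a probability vector $\lambda^S$ with $\lambda^SG^S=0$.

**Definition 4.1 (Stationary Elimination).** Start with $S_n=\mathcal X$. For $s=n,\dots,1$, draw $\sigma(s)$ from $\lambda^{S_s}$ and set $S_{s-1}=S_s\setminus\{\sigma(s)\}$.

**Theorem 4.2.** *Stationary elimination is $w$-exact for the depth-$k$ reader, simultaneously for all $k=1,\dots,n$.*

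*Proof.* Given $\sigma$, the expected exposure of $y$ at depth $k$ is

$$e_y(k)=\begin{cases}u_y(S_k)&\text{if }y\in S_k,\\ w_{\mathrm{pos}_\sigma(y)}&\text{otherwise.}\end{cases}$$

This is determined by $\sigma(k+1),\dots,\sigma(n)$. The difference $e_y(k-1)-e_y(k)$ equals $G^{S_k}_{\sigma(k),y}$ if $y\in S_k$, and $0$ otherwise. Its mean given $\sigma(k+1),\dots,\sigma(n)$ is zero by stationarity. Therefore $\mathbb E[e_y(k)]=e_y(n)=d_y$. ∎

For example, take $w=(1,0,\dots,0)$. An employer may fix any number of interviews, take the applicants from the top of the list, and hire the best one she sees. Each applicant is hired with exactly the probability of being the best in the whole pool.

As in Singh et al., let the principal's utility be $\mathbb E[\sum_jw_jv_{\rho(j)}]$, assuming finite means.

**Corollary 4.1.** *The utility of stationary elimination at depth 1 equals that of Thompson sampling at depth 1. It is non-decreasing in the depth, and equals the full-information optimum at depth $n$.*

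*Proof.* At depth 1 the outcome is independent of the merits, so both utilities are $\sum_xd_x\mathbb E[v_x]$. Sorting a longer prefix weakly increases the sum for every realization. ∎

### 4.3 Fairness at All Cutoffs

To protect all cutoffs, we divide the merit ranks into blocks and serve one block at a time.

Let $1\le b\le\ell$, and let $B$ be the random set of agents with merit ranks $\ell,\dots,\ell+b-1$. Obtain $\tau'$ from $\tau$ by moving $B$ to the front, preserving the order inside $B$ and outside $B$. Let $w'$ equal $1$ on the first $b$ positions and $0$ elsewhere.

The map $\tau\mapsto\tau'$ is a bijection. So, given a prefix reader, we can define an auxiliary reader who chooses the same depth $k$ but sorts $S_k$ by $\tau'$. She is sound with respect to $\tau'$. Call her outcome $\rho'$.

A *block policy* is a policy that is $w'$-exact for the auxiliary reader, with $\tau'$ as the merit ranking. One exists by Theorem 4.1. By Theorem 4.2, a single block policy serves all fixed depths.

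**Lemma 4.2.** *Under a block policy, the actual outcome satisfies, for all $x$ and $r$,*

$$\mathbb P[\mathrm{pos}_\rho(x)\le r]\ \ge\ \mathbb P[x\in B,\ \mathrm{pos}_\tau(x)\le r].\tag{1}$$

*Proof.* The right side vanishes for $r<\ell$, so let $r\ge\ell$. Define the events

$$E=\{\mathrm{pos}_{\rho'}(x)\le b\},\qquad F=\{x\notin B\ \text{ or }\ \mathrm{pos}_\tau(x)\le r\}.$$

We claim that $E\cap F$ implies $\mathrm{pos}_\rho(x)\le r$. There are three cases.

- If $k\le b$, the first $b$ positions of both $\rho$ and $\rho'$ hold $S_b$. So $\mathrm{pos}_\rho(x)\le b\le r$.
- If $k>b$ and $x\in B$, then $x\in S_k$. So $\mathrm{pos}_\rho(x)=\mathrm{rank}_{S_k}(x)\le\mathrm{pos}_\tau(x)\le r$.
- If $k>b$ and $x\notin B$, every agent ahead of $x$ in $\tau$ is also ahead of $x$ in $\tau'$. So $\mathrm{pos}_\rho(x)\le\mathrm{pos}_{\rho'}(x)\le b\le r$.

Exactness gives $\mathbb P[E]=\mathbb P[x\in B]$. Hence $\mathbb P[E\cap F]\ge\mathbb P[x\in B]-\mathbb P[x\in B,\ \mathrm{pos}_\tau(x)>r]$, which is the right side of (1). ∎

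**Definition 4.2 (Dyadic Mixing).** Let $m=\lceil\log_2K\rceil$. Partition the ranks $1,\dots,K-1$ into the $m$ blocks $[\ell,\min(2\ell,K))$ for $\ell=1,2,4,\dots,2^{m-1}$. Choose uniformly among the $m$ block policies and Thompson sampling.

**Theorem 4.3.** *Let $\phi=1/(\lceil\log_2K\rceil+1)$. For every posterior and every known $K$-prefix reader, dyadic mixing is $\phi$-fair. With block policies given by stationary elimination, it is $\phi$-fair for all fixed depths $k\le K$ simultaneously.*

*Proof.* A $K$-prefix reader never demotes an agent displayed in position $K$ or later. Under Thompson sampling, therefore,

$$\mathbb P[\mathrm{pos}_\rho(x)\le r]\ \ge\ \mathbb P[K\le\mathrm{pos}_\tau(x)\le r].\tag{2}$$

The right sides of (2) and of the $m$ instances of (1) sum to $\mathbb P[\mathrm{pos}_\tau(x)\le r]$. ∎

### 4.4 Implementation from Samples

If the posterior is an explicit list of rankings, stationary elimination runs in polynomial time. With sample access only, estimating $G^S$ would give additive errors, which do not protect agents whose entitlements are tiny. We avoid estimation by simulating the chain from a suitable initial distribution.

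**Proposition 4.2.** *Let $0<\epsilon<1$. Using at most $n\lceil n/\epsilon\rceil$ posterior samples and polynomial time, one can draw from*

1. *a policy that is $(1-\epsilon,w)$-fair for all fixed depths;*
2. *a policy that is $\frac{1-\epsilon}{\lceil\log_2K\rceil+1}$-fair for all fixed depths $k\le K$.*

*Here the samples count as part of the policy's randomness.*

*Proof.* Let $T=\lceil n/\epsilon\rceil$, and fix $S$ of size $s$. One step of $P=I+G^S$ from $x$ can be simulated with one sample of $\tau$. Choose $j\in\{2,\dots,s\}$ with probability $w_{j-1}-w_j$, and with the remaining probability stay at $x$. If $\mathrm{rank}_S(x)<j$, move to the agent of rank $j$ in $S$, and otherwise stay. This is correct because removing $x$ raises that agent's weight by $w_{j-1}-w_j$ when $\mathrm{rank}_S(x)<j$, and leaves the agents ahead of $x$ unaffected.

Start the chain from $\nu=u(S)/W$, where $W=w_1+\dots+w_s\ge1$. To draw from $\nu$, sample $\tau$ and take the agent of rank $j$ in $S$ with probability $w_j/W$. Run the chain for a number of steps uniform on $\{0,\dots,T-1\}$, and eliminate the agent reached. Her distribution $\lambda=\frac1T\sum_{t<T}\nu P^t$ satisfies

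$$\lambda G^S=\frac{\nu P^T-\nu}{T}\ \ge\ -\frac{u(S)}{T}\tag{3}$$

coordinatewise. In the proof of Theorem 4.2, each step now preserves at least a $1-1/T$ fraction of $e_y$ in conditional expectation. Since $(1-1/T)^n\ge1-\epsilon$, the first claim follows.

For the second claim, use this sampler for each block, with $\tau'$ and $w'$. Fix $x$ and $r\ge\ell$, and take $E,F$ from Lemma 4.2. Let $h(S)$ be the probability that $F$ holds and $x$ is among the first $b$ agents of $S$ under $\tau'$. Set $h(S)=0$ if $x\notin S$. At depth $k$ we have $\mathbb P[E\cap F]=\mathbb E[h(S_{\max(k,b)})]$, while $h(\mathcal X)$ is the right side of (1).

Let $x\in S$ and $|S|>b$, so that $G^S_{x,x}=-u_x(S)$. If removing $y\ne x$ brings $x$ into the first $b$, then $x\notin B$, and so $F$ holds. Thus $h(S\setminus\{y\})-h(S)=G^S_{y,x}$. The expected change in $h$ is therefore

$$g-\lambda_xh(S),\qquad\text{where } g=\sum_{y\ne x}\lambda_yG^S_{y,x}\ge0.$$

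By (3), $g\ge(\lambda_x-1/T)u_x(S)$. Together with $g\ge0$ and $0\le h(S)\le u_x(S)$, this gives $g\ge(\lambda_x-1/T)h(S)$. So the expected change is at least $-h(S)/T$, and (1) holds up to a factor $1-\epsilon$. The proof of Theorem 4.3 now applies. Only the block selected by the mixture needs to be sampled. ∎

## 5 Limits of Fairness after Reading

### 5.1 The Logarithm Is Necessary

We begin with an example showing that Theorem 4.3 is within a factor 2 of optimal for every $K$.

**Example 2.** There are $K$ pools of $N$ agents each. A uniformly random member of pool $i$, its *star*, has merit rank $i$. The other agents follow in decreasing order of pool index. For the depth-$K$ reader, let $C_i$ count the members of pool $i$ who finish in the top $i$, and let $V=\sum_iC_i/i$. A $\phi$-fair policy has $\mathbb E[C_i]\ge\phi$. Hence $\mathbb E[V]\ge\phi H_K$, where $H_K$ is the harmonic number.

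Suppose that $S_K$ contains no star and that $V>0$. Let $i$ be the least index with $C_i>0$. Shortlisted members of later pools finish ahead of those of pool $i$, so all counted agents are in the top $i$. Each contributes at most $1/i$, so $V\le1$.

A star is shortlisted with probability at most $K/N$, and $V\le K$ always. Thus $\phi\le(1+K^2/N)/H_K$. Finally, let $N\to\infty$ and note that $H_K\ge(\lceil\log_2K\rceil+1)/2$.

The example yields a natural logarithm. The correct base is in fact 2.

**Theorem 5.1.** *For every $K\ge2^{31}$, there is a posterior with independent two-valued merits under which every $\phi$-fair policy for the depth-$K$ reader has*

$$\phi\le\frac1{\lfloor\log_2K\rfloor-30}.$$

We use about $K\log_2K$ agents, each of whom is occasionally *lucky*. The expected number of lucky agents doubles with every $K$ agents added. This growth is just fast enough that any shortlist tends to push an unlucky agent below the position she deserves when lucky. An agent then needs to be both lucky and shortlisted, and only about a $1/\log_2K$ fraction of the agents can be shortlisted.

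Formally, let $J=\lfloor\log_2K\rfloor-27$, $n=JK$ and $\mathcal X=\{1,\dots,n\}$. Put $R_x=2^{24+x/K}$ for $0\le x\le n$. For $x\in\mathcal X$, let

$$p_x=R_x-R_{x-1},\qquad\delta_x=R_x^{-1/3},\qquad r_x=R_x+R_x^{2/3}.$$

The $p_x$ are increasing, and

$$R_x\le\frac K8,\qquad\frac{R_x}{2K}\le p_x\le\frac{R_x}K\le\frac18,\qquad r_x\le2R_x\le\frac K4,\qquad\delta_x\le2^{-8}.$$

The merits are $v_x=Y_x+(n-x)/n$, with independent $Y_x\sim\mathrm{Bernoulli}(p_x)$. So the lucky agents, those with $Y_x=1$, come first in index order, followed by the others in index order.

**Lemma 5.1.** *Fix a set $S$ of size $K$, and for $x\in S$ let $f_x=\mathbb P[Y_x=0,\ \mathrm{rank}_S(x)\le r_x]$. Then*

$$\sum_{x\in S}\frac{f_x}{p_x}\le128\sum_{x\in S}\delta_x.$$

*Proof.* Write $S=\{x_1<\dots<x_K\}$ and $\mu=\sum_{x\in S}p_x\ge2^{23}$. If $x_i$ is unlucky, her rank in $S$ is $Z_i=i+\sum_{j>i}Y_{x_j}$. Therefore

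$$f_{x_i}\le\mathbb P[Z_i\le r_{x_i}],\qquad\mathbb E[Z_i]\ge\mu+\tfrac78i,\qquad\mathrm{Var}[Z_i]\le\mu.$$

Only indices with $i\le r_{x_i}$ can have $f_{x_i}>0$. Consider such an index and write $R=R_{x_i}$, so that $i\le2R\le K/4$. Since the $p_x$ increase,

$$\mu\ge\sum_{j=1}^{K-i}p_{x_i+j}=R\,(2^{1-i/K}-1)\ge R\,(1-2i/K).$$

This gives $R\le2\mu$. As $R\le K/8$, it also gives $R\le\mu+i/4$. Consequently,

$$\mathbb E[Z_i]-r_{x_i}\ge\tfrac58i-2\mu^{2/3}.$$

For $i\ge8\mu^{2/3}$ the right side is at least $3i/8$, and Chebyshev's inequality gives $f_{x_i}\le8\mu/i^2$. Bounding the first $\lceil8\mu^{2/3}\rceil$ terms by 1, we obtain

$$\sum_{x\in S}f_x\le8\mu^{2/3}+1+\mu^{1/3}\le9\mu^{2/3}.\tag{4}$$

We now split the agents with $f_x>0$ into two groups.

1. If $R_x\ge\mu/4$, then $1/p_x\le8K/\mu$. By (4), these agents contribute at most $72K\mu^{-1/3}$ to $\sum f_x/p_x$.

2. If $R_{x_i}<\mu/4$, then $i\le r_{x_i}<\mu/2$, while $\mathbb E[Z_i]\ge\mu$. Chebyshev's inequality gives $f_{x_i}\le4/\mu$. Also $1/p_{x_i}\le2K/R_{x_i}\le4K/i$. These agents contribute at most $16K(1+\ln\mu)/\mu\le24K\mu^{-1/3}$, where we used $1+\ln\mu\le\frac32\mu^{2/3}$.

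The total is at most $96K\mu^{-1/3}$. The average of $R_x$ over $S$ is at most $2\mu$, so Jensen's inequality gives $\sum_{x\in S}\delta_x\ge K(2\mu)^{-1/3}$. The lemma follows because $96\cdot2^{1/3}<128$. ∎

*Proof of Theorem 5.1.* If $x$ is lucky, her merit rank is $1+\sum_{y<x}Y_y$. Its mean and variance are both at most $R_x$. By Chebyshev's inequality,

$$\mathbb P[\mathrm{pos}_\tau(x)\le r_x]\ge p_x(1-\delta_x).\tag{5}$$

Let $\theta_x=1-128\delta_x\in[\frac12,1]$, and condition on $S_K=S$. An agent outside $S$ finishes after position $K>r_x$. An agent in $S$ reaches position $r_x$ or better with probability at most $p_x+f_x$. By Lemma 5.1,

$$\sum_{x\in\mathcal X}\frac{\theta_x}{p_x}\,\mathbb P[\mathrm{pos}_\rho(x)\le r_x\mid S_K=S]\ \le\ \sum_{x\in S}\theta_x+128\sum_{x\in S}\delta_x\ =\ K.$$

Average over $S$, and apply $\phi$-fairness at the cutoffs $\lfloor r_x\rfloor$ together with (5). This gives

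$$K\ge\phi\sum_x\theta_x(1-\delta_x)\ge\phi\Big(n-129\sum_x\delta_x\Big).$$

Finally, $\sum_x\delta_x\le2^{-8}\int_0^\infty2^{-t/(3K)}\,dt=3K/(256\ln2)$, so $129\sum_x\delta_x<3K$. Hence $\phi(J-3)\le1$. ∎

### 5.2 Beyond Prefix Readers

Theorem 4.1 holds for all sound readers. Theorem 4.3 does not extend that far.

**Proposition 5.1.** *The uniform policy is $1/n$-fair for every sound reader. For every even $n$, there are a posterior and a sound reader for which every $\phi$-fair policy has $\phi\le4/n$.*

*Proof.* If $x$ is displayed first, soundness gives $\mathrm{pos}_\rho(x)\le\mathrm{pos}_\tau(x)$. This proves the first claim.

For the second, form $n/2$ pairs. In pair $i$, an independent fair coin selects a *good* agent, of merit rank $i$. The other agent is *bad* and has rank $n/2+i$. The reader keeps the displayed order up to and including the first bad agent, and sorts the rest by merit. She is sound.

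Let $L$ be the length of the kept prefix. Any $j$ given agents are all good with probability at most $2^{-j}$, so $\mathbb E[L]\le2$.

Say that a member of pair $i$ *succeeds* if she finishes in the top $i$. Fairness requires at least $\phi n/2$ successes in expectation. But no agent outside the kept prefix succeeds. A bad one finishes behind all $n/2$ good agents. A good one from pair $i$ finishes behind the $i-1$ better good agents and the kept bad agent. Thus $\phi n/2\le2$. ∎

### 5.3 Unknown Stopping Rules

We have allowed the depth to be unknown but fixed, or adaptive but chosen by a known rule. In a single interaction, these two freedoms cannot be combined cheaply.

**Proposition 5.2.** *Suppose that one policy must serve all $K$-prefix readers. For every posterior and $w$, there is a $(1/K,w)$-fair policy, and there is a $1/(2K)$-fair policy. In the worst case, neither factor can exceed $1/K$.*

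*Proof.* Take any policy and shuffle its first $K$ positions uniformly. This does not change the outcome $\rho_K$ of the depth-$K$ reader. Under any $K$-prefix reader, an agent outside $S_K$ keeps her position. An agent $x$ displayed in position $i\le K$ finishes in position at most $\max(i,\mathrm{pos}_{\rho_K}(x))$. Given $x\in S_K$, the position $i$ is uniform and independent of $\rho_K$.

Applied to stationary elimination, the event $i=1$ shows that the shuffled policy is $(1/K,w)$-fair.

Applied to the depth-$K$ block policy starting at rank $\ell$, the event $i\le\ell$ shows that (1) survives with a factor $\ell/K$. Mix the shuffled block policies with weights $K/\ell$, and Thompson sampling with weight 1. The total weight is $2K(1-2^{-m})+1\le2K$. Summing as in Theorem 4.3 gives $1/(2K)$-fairness.

For the impossibility, let $n=K$, let $\tau$ be uniform, and let $w=(1,0,\dots,0)$. Under any policy, some agent $x$ is displayed first with probability at most $1/K$. Consider the reader who uses depth $K$ if $x$ is displayed first, and depth 1 otherwise. Then $x$ finishes first with probability at most $1/K^2$, although she deserves $1/K$. ∎

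## 6 Conclusions and Future Work

A ranking that is fair as displayed may be far from fair once it has been read. The principal can nonetheless correct for the reader without sharing her information. For given position weights the correction is exact. For all cutoffs at once, the best worst-case factor $\phi^*(K)$ at reading depth $K$ satisfies

$$\max\{H_K,\ \lfloor\log_2K\rfloor-30\}\ \le\ \frac1{\phi^*(K)}\ \le\ \lceil\log_2K\rceil+1.$$

We have not tried to optimize the additive constant, and the exact value of $\phi^*(K)$ is open.

Our results determine how much fairness is feasible, but they do not identify the most useful fair policy. Corollary 4.1 gives only a baseline. Outcomes after reading depend on which agents are displayed together, so a linear program over marginal rank probabilities no longer suffices for maximizing utility. It would also be valuable to learn how much fairness is attainable on posteriors fitted to real data, where the worst case of Section 5 may be far from typical.
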